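\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}[1]{\Vert #1\Vert_{\cH}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\Xout}{X_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Nearly tight explicit error bounds for kernel-based learning\\ under bounded noise, at optimal evaluation cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

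\begin{document}
\maketitle

\begin{abstract}
We study deterministic error bounds for a function of bounded reproducing kernel Hilbert space norm that is observed at $N$ points under bounded noise. The known closed-form bounds cost about $N^2$ operations per query and can be conservative by an arbitrary factor. The optimal bounds require an optimization problem to be solved at each query. We construct explicit bounds that are within a factor $1+\eps$ of the optimal ones at every point of the domain. After an offline stage, they are evaluated in $O(\log(N/\eps))$ operations for Mat\'ern kernels, with memory linear in $N$, and in $O(N+\log(1/\eps))$ operations for the squared-exponential kernel, with polynomial memory. The input dimension is fixed, and no constant depends on the data locations, the labels, the noise level or the norm bound. Lower bounds show that both evaluation costs have the best possible order in $N$, the second one in dimension at least two.
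\end{abstract}

\section{Introduction}

A learned model can enter a robust controller only if it comes with a bound on its error. That bound is evaluated many times for one dataset, often in real time. It should therefore be cheap to evaluate as well as tight.

For kernel models and exact data, the classical power function bound is both explicit and tight \citep{golomb,wendland}. \citet{maddalena} extended it to bounded noise, obtaining closed-form bounds for kernel ridge regression (KRR) and support vector regression (SVR). Other closed forms are due to \citet{hashimoto} and \citet{reed}. Each of them multiplies a vector by a dense $N\times N$ matrix at every query, where $N$ is the number of samples, and none of them is tight.

The tight bound was identified by \citet{scharnhorst} as the value of a convex program with $N+1$ variables. \citet{lahr25} treated energy-bounded noise. \citet{lahr26} then unified both settings, writing the tight bound as the infimum of a Gaussian process expression over its noise parameters, of which there are $N$ in our setting. These optimization problems have to be solved again at each query point. The user thus has to choose between an explicit formula with no guarantee of tightness and a tight bound with no explicit formula. We show that, in exchange for offline work, one can have both up to a factor $1+\eps$.

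\medskip
\noindent\textbf{Contributions:} Under the assumptions of \citet{maddalena}, we give explicit error bounds for KRR, SVR or any other model that exceed the exact worst-case error by at most a factor $1+\eps$ at every point. For a fixed input dimension $m$, the comparison is as follows.
\begin{center}\small
\begin{tabular}{llll}
\hline
Bound & Ratio to optimum & Operations per query & Memory\\
\hline
\citet{maddalena}, \citet{reed} & unbounded & $O(N^2)$ & $O(N^2)$\\
\citet{scharnhorst}, \citet{lahr26} & $1$ & optimization & $O(N^2)$\\
Proposition~\ref{prop:any}, any kernel & $1+\eps$ & $O(N^2+N\log\frac1\eps)$ & $(N/\eps)^{O(N)}$\\
Theorem~\ref{thm:matern}, Mat\'ern & $1+\eps$ & $O(\log\frac N\eps)$ & $O(N\eps^{-m-\theta})$\\
Theorem~\ref{thm:se}, squared-exponential & $1+\eps$ & $O(N+\log\frac1\eps)$ & $(CN/\eps)^{O(m)}$\\
\hline
\end{tabular}
\end{center}
Here $\theta>0$ is arbitrary, and the $O(N)$ cost of evaluating the nominal models is not counted (see Remark~\ref{rem:nominal}). No separation of the data and no lower bound on the noise level is assumed. Theorem~\ref{thm:lower} shows that the dependence on $N$ of both Mat\'ern costs is optimal, as is that of the squared-exponential query cost when $m\ge2$. This remains so if $1+\eps$ is replaced by any constant.

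\medskip
\noindent\textbf{Notation:} We write $\nm{\cdot}$ for the Euclidean norm and for operator norms, $\nm{\cdot}_\infty$ for the maximum norm, and $z^{(j)}$ for the $j$th coordinate of $z\in\R^m$. Inequalities and absolute values of vectors act entry by entry, whereas $|\beta|$ is the order of a multi-index $\beta$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $m$, the kernel, the domain and $\theta$. Throughout, $N\ge2$ and $0<\eps\le1$.

\section{Problem setting}

Let $\cX\subset\R^m$ be compact. Let $k$ be a continuous, strictly positive-definite kernel with reproducing kernel Hilbert space (RKHS) $\cH$, and put $k_x=k(x,\cdot)$. We are given sites $X=\{x_1,\dots,x_N\}\subset\cX$ and labels $y_n=f(x_n)+\delta_n$. The hypotheses are those of \citet{maddalena}.

\begin{assumption}\label{as:1}
No two sites coincide.
\end{assumption}
\begin{assumption}
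A vector $\bar\delta\ge0$ with $|\delta|\le\bar\delta$ is known.
\end{assumption}
\begin{assumption}\label{as:3}
The ground-truth $f$ lies in $\cH$, and a number $\Gamma\ge\rk f$ is known.
\end{assumption}

Let $g_X$ denote the vector of values of a function $g$ on $X$, let $K$ be the kernel matrix, and set $K_{Xx}=(k_x)_X$. Let $\pi$ be the orthogonal projection onto $V=\spn\{k_{x_n}\}$. The complement $\cH_0=V^\perp$ consists of the functions that vanish on $X$. The power function is
\[
P(x)=\rk{k_x-\pi k_x}=\sqrt{k(x,x)-K_{Xx}^\top K^{-1}K_{Xx}},
\]
and it is positive outside $X$.

\subsection{The optimal envelope}

The functions that could have produced the data form the convex set
\[
\cF=\{g\in\cH:\ \rk g\le\Gamma,\ |g_X-y|\le\bar\delta\}.
\]
Its element of least norm is the SVR model $s^\star=\sum_n\alpha_n^\star k_{x_n}$. Put $\rho=(\Gamma^2-\rk{s^\star}^2)^{1/2}$. For the KRR model $s_\lambda(x)=y^\top(K+N\lambda I)^{-1}K_{Xx}$, Theorem~1 of \citet{maddalena} can be written as
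\begin{equation}\label{eq:old}
|s_\lambda(x)-f(x)|\le\rho P(x)+\bar\delta^\top|K^{-1}K_{Xx}|+|y^\top K^{-1}K_{Xx}-s_\lambda(x)|.
\end{equation}
The smallest valid bound for a model $s$ is $E_s(x)=\sup_{g\in\cF}|s(x)-g(x)|$. To describe it, let
\[
G=\cF-s^\star,\qquad e^\pm(x)=\sup_{g\in G}\pm g(x),\qquad W(x)=e^+(x)+e^-(x).
\]
Then $[s^\star-e^-,s^\star+e^+]$ is the optimal envelope and $W$ is its width. Since $0\in G$, we have $0\le e^\pm\le W$. The next lemma collects standard facts; \eqref{eq:exact} is a form of the program of \citet{scharnhorst}.

\begin{lemma}\label{lem:basic}
We have $\pi G\subseteq G$ and $\{g\in\cH_0:\rk g\le\rho\}\subseteq G\subseteq\{g\in\cH:\rk g\le\rho\}$. In particular, $e^\pm\ge\rho P$. Moreover,
\begin{equation}\label{eq:exact}
e^\pm(x)=\max_{(\alpha,t)\in Z}\pm\big(\alpha^\top K_{Xx}+tP(x)\big),
\end{equation}
where $Z=\{(\alpha,t):(\alpha^\star+\alpha)^\top K(\alpha^\star+\alpha)+t^2\le\Gamma^2,\ |K(\alpha^\star+\alpha)-y|\le\bar\delta\}$. On $Z$ it holds that $\alpha^\top K\alpha+t^2\le\rho^2$.
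\end{lemma}

\begin{proof}
Write $g=\sum_n\alpha_nk_{x_n}+g_0$ with $g_0\in\cH_0$. By Pythagoras, $g\in G$ if and only if $(\alpha,\rk{g_0})\in Z$. This gives $\pi G\subseteq G$ and the inclusion of the ball of $\cH_0$. It also gives \eqref{eq:exact}, since $|g_0(x)|\le\rk{g_0}P(x)$ with equality for multiples of $k_x-\pi k_x$. If $(\alpha,t)\in Z$, then $(\alpha,0)\in Z$, and the minimality of $s^\star$ yields $\alpha^\top K\alpha^\star\ge0$. Hence $\alpha^\top K\alpha+t^2\le\rho^2$, which implies the remaining inclusion.
\end{proof}

If $\rho=0$, then $e^\pm=0$ and there is nothing to compute. We assume $\rho>0$, so that $W>0$ outside $X$.

\subsection{Explicit bounds and their cost}

\begin{definition}
A pair of functions $\hat e^\pm$ is $\eps$-tight if $e^\pm\le\hat e^\pm\le e^\pm+\frac\eps2W$ on $\cX$.
\end{definition}

One such pair serves all models.

\begin{proposition}\label{prop:model}
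Let Assumptions~\ref{as:1} to~\ref{as:3} hold and let $\hat e^\pm$ be $\eps$-tight. For every model $s$ and every $x\in\cX$,
\begin{equation}\label{eq:new}
|s(x)-f(x)|\le\max\big\{s^\star(x)-s(x)+\hat e^+(x),\ s(x)-s^\star(x)+\hat e^-(x)\big\}\le(1+\eps)E_s(x).
\end{equation}
\end{proposition}

\begin{proof}
We have $E_s=\max\{s^\star-s+e^+,\,s-s^\star+e^-\}\ge W/2$ and $f\in\cF$.
\end{proof}

Thus \eqref{eq:new} is at most $1+\eps$ times any bound that follows from the assumptions, including \eqref{eq:old}. It remains to find $\eps$-tight pairs that are cheap to evaluate.

\begin{definition}
A routine is a finite acyclic flowchart acting on real registers, with input $x$. Each instruction loads a real constant, applies one operation to registers, branches on whether a register is positive, or outputs two registers and stops. The size of a routine is its number of instructions. Its time is the largest number of instructions executed for an $x\in\cX$.
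\end{definition}

A routine may depend on the data and on $\eps$. The operations we use are arithmetic, square roots and kernel evaluations. For Mat\'ern kernels we also evaluate kernel derivatives up to a fixed order, at bounded arguments.

Some of our counting arguments use the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{driesmiller}. A set or map is \emph{definable} if it is described by a first-order formula built from polynomials, the exponential, and analytic functions restricted to compact boxes. We need two facts. Here and below, an \emph{$h$-cube} is a half-open cube of the grid $h\mathbb Z^d$.
\begin{itemize}
\item[(D1)] Definable sets have a dimension. It is not increased by definable maps, it is preserved by closure and by definable injections, and it is additive over fibers of constant dimension. The boundary of a definable subset of $\R^m$ has dimension less than $m$ \citep[Ch.~4]{dries}.
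\item[(D2)] For a definable family of subsets of $[-1,1]^d$ of dimension at most $j$, there is a constant $c$ such that each member meets at most $ch^{-j}$ $h$-cubes, for all $0<h\le1$. This follows from the uniform $C^1$ parametrization theorem \citep[Sec.~5]{pilawilkie}; see also \citet{yomdin}.
\end{itemize}

\section{Building explicit bounds}

The width $W$ may be arbitrarily small, and it may change by arbitrary factors over short distances. Tabulating $e^\pm$ on a grid in $\cX$ therefore gives no relative guarantee that is uniform over datasets. We tabulate instead the ratio of $e^\pm$ to an explicit function $\omega$, and we index the table by a suitable key $u(x)$.

\subsection{The case of an arbitrary kernel}

\begin{lemma}\label{lem:table}
Let $\cC\subseteq\cX\setminus X$, $u:\cC\to[-1,1]^d$ and $0<h\le\frac12$, and let $0<\omega\le W$ on $\cC$. Suppose that for $x,x'\in\cC$,
\begin{equation}\label{eq:osc}
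\nm{u(x)-u(x')}_\infty\le h\quad\Longrightarrow\quad\Big|\frac{e^\pm(x)}{\omega(x)}-\frac{e^\pm(x')}{\omega(x')}\Big|\le\frac\eps4 .
\end{equation}
If $u(\cC)$ meets $L$ $h$-cubes, then a pair that is $\eps$-tight on $\cC$ can be computed from $u(x)$ and $\omega(x)$ with size $O(L)$ and time $O(d\log(1/h))$.
\end{lemma}

\begin{proof}
For each of the $L$ cubes, pick a point $x'$ whose key lies in it and store $e^\pm(x')/\omega(x')+\eps/4$. Given $x$, find the cube of $u(x)$ by one binary search per coordinate among the cubes still possible. Return the stored numbers multiplied by $\omega(x)$. By \eqref{eq:osc}, the results lie between $e^\pm(x)$ and $e^\pm(x)+\frac\eps2\omega(x)$.
\end{proof}

A key is available whenever $e^\pm$ is close to a support function. The change of coordinates below is that of a barycentric spanner \citep{awerbuch}.

\begin{lemma}\label{lem:key}
Let $Z'\subset\R^d$ be compact, $\cC\subseteq\cX\setminus X$ and $\Phi:\cC\to\R^d$. Suppose that $\tilde e^\pm(x)=\max_{\zeta\in Z'}\pm\zeta^\top\Phi(x)$ satisfies $|\tilde e^\pm-e^\pm|\le\eps W/(128d)$ on $\cC$. Then there is $M\in\R^{d\times d}$ such that Lemma~\ref{lem:table} applies with
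\[
\omega=\tfrac12\nm{M\Phi}_\infty,\qquad u=M\Phi/\nm{M\Phi}_\infty,\qquad h=\eps/(16d).
\]
\end{lemma}

\begin{proof}
Among the bases of $\spn Z'$ contained in $Z'$, choose one of maximal volume. Let it form the rows of $M$, padded with zeros. By Cramer's rule, every $\zeta\in Z'$ equals $M^\top c$ for some $c$ with $\nm c_\infty\le1$. Hence $\tilde e^\pm=H^\pm(M\Phi)$, where $H^\pm$ is positively homogeneous and $d$-Lipschitz for $\nm\cdot_\infty$.

The nonzero rows lie in $Z'$, so $2\omega\le\max\{\tilde e^+,\tilde e^-\}\le2W$. Also $W/2\le\tilde e^++\tilde e^-\le4d\omega$. Thus $\omega\le W\le8d\omega$, and
\[
|e^\pm/\omega-2H^\pm(u)|=|e^\pm-\tilde e^\pm|/\omega\le\eps/16 .
\]
The difference in \eqref{eq:osc} is therefore at most $\eps/8+2dh=\eps/4$.
\end{proof}

\begin{proposition}\label{prop:any}
Under Assumptions~\ref{as:1} to~\ref{as:3}, for every kernel there is a routine of time $O(N^2+N\log(1/\eps))$ and size $(N/\eps)^{O(N)}$ that computes an $\eps$-tight pair.
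\end{proposition}

\begin{proof}
Compare $x$ with each site, and return stored values if $x\in X$. Otherwise use Lemmas~\ref{lem:table} and~\ref{lem:key} with $Z'=Z$ and $\Phi(x)=(K_{Xx},P(x))$, for which $\tilde e^\pm=e^\pm$ by \eqref{eq:exact}.
\end{proof}

For fixed $\eps$, this has the online cost of \eqref{eq:old}, but its table is exponentially large. We now reduce both time and size for the two most common kernel families. They have the form $k(x,z)=\kappa(x-z)$ with $\kappa(0)=1$, and their lengthscales are absorbed by a linear change of variables. We take $\cH$ to be the RKHS on all of $\R^m$, which by \eqref{eq:exact} does not change $e^\pm$.

\subsection{Mat\'ern kernel analysis}

The Mat\'ern kernel of smoothness $\nu>0$ has a Fourier transform proportional to $(1+\nm\cdot^2)^{-\nu-m/2}$. Its RKHS is the Sobolev space of order $\nu+m/2$ \citep[Ch.~10]{wendland}. The series of the modified Bessel function gives $\kappa(z)=a(\nm z^2)+\nm z^{2\nu}b(\nm z^2)$ with $a$ and $b$ entire, where the last term has an extra factor $\log\nm z$ if $\nu$ is an integer. Hence $\kappa$ and its derivatives are definable on punctured balls, and on each such ball
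\begin{equation}\label{eq:symbol}
|\partial^\beta\kappa(z)|\le C_\beta\nm z^{2\nu-|\beta|}\qquad\text{for }|\beta|>2\nu .
\end{equation}

We first divide the domain into cells on which every site is either very close to a center or very far from it, compared with the query point. Fix a half-open cube $Q_0\supseteq\cX$.

\begin{lemma}\label{lem:cells}
Let $A\ge8$. There is a partition of $\cX$ into $O(NA^{3m+1})$ cells, each with a center $c\in Q_0$ and a splitting of $X$ into disjoint sets $\Xin$ and $\Xout$, such that for all $x$ in the cell
\begin{equation}\label{eq:sep}
\nm{z-c}\le\nm{x-c}/A\quad(z\in\Xin),\qquad\nm{z-c}\ge A\nm{x-c}\quad(z\in\Xout).
\end{equation}
The cell of $x$ can be found with size $O(NA^{3m+1})$ and time $O(\log(NA))$.
\end{lemma}

\begin{proof}
The construction is given in Appendix~\ref{app:cells}.
\end{proof}

By \eqref{eq:sep}, a cell contains no site other than possibly its center. Fix an integer $q>2\nu+m$ and define the features
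\[
\phi(x)=\big((x-c)^\beta,\ \partial^\beta\kappa(x-c)\big)_{|\beta|<q},
\]
whose number does not depend on $N$. A multipole expansion approximates $K_{Xx}$ by a linear function of $\phi(x)$. An entrywise error estimate would not suffice, since $K$ can be arbitrarily ill-conditioned. The next lemma measures the error in $\cH$ and compares it with the power function.

\begin{lemma}\label{lem:multipole}
Each cell has a matrix $B$ with the following property. For every $x\ne c$ in the cell, there is $v\in\cH$ with
\[
v_X=K_{Xx}-B\phi(x),\qquad v(x)=0,\qquad\rk v\le C_qA^{\nu-q}P(x),
\]
where $C_q$ depends only on $q$, $\nu$, $m$ and $Q_0$.
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $q$. Translate so that $c=0$, and let $r=\nm x$. Fix a smooth $\chi$ with $\chi(z)=1$ for $\nm z\le1$ and $\chi(z)=0$ for $\nm z\ge2$. Let $\varphi$ be smooth and supported in a ball of radius $2t$, where $t\le2\operatorname{diam}Q_0$. Since $q\ge\nu+m/2$, rescaling the Sobolev norm gives
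\begin{equation}\label{eq:scale}
|\partial^\gamma\varphi|\le\mu t^{-|\gamma|}\ \text{ for all }|\gamma|\le q\quad\Longrightarrow\quad\rk\varphi\le C\mu t^{-\nu}.
\end{equation}
By \eqref{eq:sep}, all sites are at distance at least $r/2$ from $x$. The function $\chi(4(\cdot-x)/r)$ therefore lies in $\cH_0$ and equals $1$ at $x$. So \eqref{eq:scale} yields $r^\nu\le CP(x)$.

Consider the Taylor remainders
\[
\Delta_{\rm in}(z)=\kappa(x-z)-\sum_{|\beta|<q}\frac{(-z)^\beta}{\beta!}\partial^\beta\kappa(x),\qquad
\Delta_{\rm out}(z)=\kappa(x-z)-\sum_{|\beta|<q}\frac{x^\beta}{\beta!}\partial^\beta\kappa(-z).
\]
Define the $n$th entry of $B\phi(x)$ as the first sum at $z=x_n$ if $x_n\in\Xin$, and as the second sum otherwise. The matrix $B$ does not depend on $x$.

Let $t=r/A$. For $\nm z\le2t$ and $|\gamma|\le q$, Taylor's theorem in $z$ and \eqref{eq:symbol} give $|\partial^\gamma\Delta_{\rm in}(z)|\le Cr^{2\nu-q}t^{q-|\gamma|}$. By \eqref{eq:scale}, the function $v_{\rm in}=\chi(\cdot/t)\Delta_{\rm in}$ has norm at most $Cr^{2\nu-q}t^{q-\nu}=CA^{\nu-q}r^\nu$.

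If $\Xout$ is empty, put $v_{\rm out}=0$. Otherwise let $t_j=2^jAr$, and let $J\ge0$ be the first index with $t_J\ge\max_{z\in\Xout}\nm z$. The functions $\chi_j(z)=\chi(z/t_j)-\chi(2z/t_j)$, $0\le j\le J$, add up to $1$ on $\Xout$. The support of $\chi_j$ lies in $\{t_j/2\le\nm z\le2t_j\}$. There, Taylor's theorem in $x$ and \eqref{eq:symbol} give $|\partial^\gamma\Delta_{\rm out}(z)|\le Cr^qt_j^{2\nu-q-|\gamma|}$. Hence $v_{\rm out}=\sum_j\chi_j\Delta_{\rm out}$ has norm at most $Cr^q\sum_jt_j^{\nu-q}\le CA^{\nu-q}r^\nu$.

Finally, $v_{\rm in}$ is supported in $\{\nm z\le r/4\}$ and $v_{\rm out}$ in $\{\nm z\ge4r\}$. So $v=v_{\rm in}+v_{\rm out}$ has all three properties.
\end{proof}

\begin{theorem}\label{thm:matern}
Let $k$ be a Mat\'ern kernel of any smoothness $\nu>0$, and let $\theta>0$. Under Assumptions~\ref{as:1} to~\ref{as:3}, there is a routine of time $O(\log(N/\eps))$ and size $O(N\eps^{-m-\theta})$ that computes an $\eps$-tight pair.
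\end{theorem}

\begin{proof}
Choose $q>2\nu+m$ with $(3m+1)/(q-\nu)\le\theta$, and let $d$ be one plus the length of $\phi$. Take $A=C\eps^{-1/(q-\nu)}\ge8$, with $C$ so large that $\xi:=C_qA^{\nu-q}\le\eps/(256d)$.

Let $\cC$ be a cell with its center removed. For $x\in\cC$, take $v$ from Lemma~\ref{lem:multipole} and set
\[
\tilde P(x)^2:=1-\phi(x)^\top B^\top K^{-1}B\,\phi(x)=1-\rk{\pi(k_x-v)}^2 .
\]
Since $\langle k_x,v\rangle_\cH=v(x)=0$, we obtain
\[
\tilde P(x)^2-P(x)^2=2\langle\pi k_x,v\rangle_\cH-\rk{\pi v}^2=-2\langle k_x-\pi k_x,v\rangle_\cH-\rk{\pi v}^2 .
\]
The right-hand side is at most $3\xi P(x)^2$ in absolute value. Hence $\tilde P(x)>0$ is well defined and $|\tilde P(x)-P(x)|\le3\xi P(x)$. For $(\alpha,t)\in Z$, Lemma~\ref{lem:basic} gives $|\alpha^\top v_X|\le\rho\rk v$ and $|t|\le\rho$. Therefore
\[
\big|\alpha^\top K_{Xx}+tP(x)-\alpha^\top B\phi(x)-t\tilde P(x)\big|\le4\xi\rho P(x)\le2\xi W(x).
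\]
By \eqref{eq:exact}, Lemma~\ref{lem:key} applies with $\Phi=(\phi,\tilde P)$ and $Z'=\{(B^\top\alpha,t):(\alpha,t)\in Z\}$.

The matrices $M$ and $B^\top K^{-1}B$ have $O(1)$ entries, so $u(x)$ and $\omega(x)$ cost $O(1)$ operations. Moreover, $u(x)$ is one fixed definable partial function of these entries and of $x-c$, which ranges in a fixed ball of $\R^m$. As the entries vary, the images of that ball form a definable family of sets of dimension at most $m$. By (D2), $u(\cC)$ meets $O(\eps^{-m})$ $h$-cubes, with a constant independent of the cell and of the data.

The routine first finds the cell of $x$. If $x=c$, it returns stored values. Otherwise it computes $u(x)$ and $\omega(x)$ and applies Lemma~\ref{lem:table}. Its size is $O(NA^{3m+1}\eps^{-m})=O(N\eps^{-m-\theta})$, and its time is $O(\log(N/\eps))$.
\end{proof}

\begin{remark}\label{rem:nominal}
The nominal model can be included in the logarithmic cost. Run the construction with $\eps\rho/\Gamma$ in place of $\eps$. Then $\alpha^{\star\top}B\phi(x)$ costs $O(1)$ operations and differs from $s^\star(x)$ by at most $\xi\Gamma P(x)\le\eps W(x)/4$. Use it in place of $s^\star(x)$ and add $\eps(\hat e^++\hat e^-)/4$ on each side. This gives an interval that contains $f(x)$, has width at most $(1+2\eps)W(x)$, and is computed in time $O(\log\frac{N\Gamma}{\eps\rho})$.
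\end{remark}

\subsection{Squared-exponential kernel analysis}

Let $\kappa(z)=\exp(-\nm z^2/2)$, and let $\cX$ lie in the ball of radius $R\ge1$ about the origin. The members of $\cH$ are analytic, so cutoff functions are no longer available. We use instead the isometry $g\mapsto g/\kappa$ from $\cH$ onto the Fock space, which has the orthonormal basis $z^\beta/\sqrt{\beta!}$ \citep{steinwart}.

The first obstacle to linear time is that $P(x)$ involves a quadratic form in $N$ variables. We avoid it by showing that the space
\[
U=\spn\{k_0,\ k_{x_n},\ z^{(j)}k_{x_n}:\ n\le N,\ j\le m\}\subset\cH
\]
interpolates stably on $X$ together with any one further point. A member of $U$ can be evaluated in $O(N)$ operations.

\begin{lemma}\label{lem:onemore}
There are linear maps $L_x:\cH\to U$, $x\in\cX$, such that $L_xg=g$ on $X\cup\{x\}$, $\nm{L_x}\le CN$ and $\nm{L_x-L_{x'}}\le CN\nm{x-x'}$.
\end{lemma}

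\begin{proof}
We work in the Fock space, where $k_0$ becomes $1$ and $V$ is spanned by the functions $\exp(x_n^\top z)$. The basis shows that multiplication by $z^{(j)}$ is adjoint to $\partial_j$, and that $\nm{z^{(j)}F}^2=\nm F^2+\nm{\partial_jF}^2$.

We first bound this multiplication on $V$. The exponentials are eigenfunctions of $\partial_j$, so $\mathsf D=\partial_j|_V$ maps $V$ into itself. In the orthonormal basis $F_1,\dots,F_N$ obtained from them by Gram--Schmidt, $\mathsf D$ is upper triangular with diagonal entries $x_n^{(j)}$. As $\mathsf D^*F=\pi(z^{(j)}F)$, we have $\nm{\mathsf D^*F}^2\le\nm F^2+\nm{\mathsf DF}^2$. Hence, for each $n$,
\[
\sum_{i\le n<l}\mathsf D_{il}^2=\sum_{i\le n}\big(\nm{\mathsf D^*F_i}^2-\nm{\mathsf DF_i}^2\big)\le n .
\]
Summing over $n$ shows that the off-diagonal part has Frobenius norm at most $N$. So $\nm{\mathsf D}\le N+R$, and
\begin{equation}\label{eq:bern}
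\nm{z^{(j)}F}\le(N+R+1)\nm F\qquad(F\in V).
\end{equation}

Next, let $S_j$ lower the exponent of $z^{(j)}$ in a monomial by one, and annihilate the monomials free of $z^{(j)}$. Then $\nm{S_j^n}\le1/\sqrt{n!}$. Let $I_j(t)$ be the substitution $z^{(j)}=t$, so that $I_j(0)$ is an orthogonal projection, and put $\Delta_j(t)F=(F-I_j(t)F)/(z^{(j)}-t)$. Checking on monomials gives
\[
I_j(t)=I_j(0)\sum_{n\ge0}t^nS_j^n,\qquad\Delta_j(t)=\sum_{n\ge0}t^nS_j^{n+1}.
\]
Both series are entire in $t$ for the operator norm. The operators $Q_j^x=\Delta_j(x^{(j)})\prod_{i<j}I_i(x^{(i)})$ and the evaluation $F\mapsto F(x)$ are thus bounded and Lipschitz in $x\in\cX$. Telescoping yields $F=F(x)+\sum_j(z^{(j)}-x^{(j)})Q_j^xF$. Define
\[
L_xF=F(x)+\sum_{j=1}^m(z^{(j)}-x^{(j)})\,\pi Q_j^xF .
\]
This function lies in $U$ and equals $F$ at $x$. It equals $F$ on $X$ because $\pi$ preserves values there. The norm estimates follow from \eqref{eq:bern}.
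\end{proof}

Take a basis of $\spn\pi G$ of maximal volume among those contained in the compact set $\pi G$. Append an orthogonal basis of $U\cap\cH_0$ whose elements have norm $\rho$. By Lemma~\ref{lem:basic}, these $d=O(N)$ functions belong to $G\cap U$. Let $\Psi(x)\in\R^d$ list their values at $x$, so that $\nm{\Psi(x)}_\infty\le W(x)$.

For $g\in G$, the function $L_x(g-\pi g)$ lies in $U\cap\cH_0$ and agrees with $g-\pi g$ at $x$. Expand it in the second basis, and expand $\pi g$ in the first, where its coefficients lie in $[-1,1]$. This gives $g(x)=c_g(x)^\top\Psi(x)$. Since $\rk{g-\pi g}\le\rho$, Lemma~\ref{lem:onemore} implies $\nm{c_g(x)}\le CN$ and $\nm{c_g(x)-c_g(x')}\le CN\nm{x-x'}$. Taking suprema over $g$, we find for all $a,a'>0$ that
\begin{gather}
\rho P(x)\le e^\pm(x)\le CN\nm{\Psi(x)},\label{eq:psi1}\\
|ae^\pm(x)-a'e^\pm(x')|\le CN\big(\nm{a\Psi(x)-a'\Psi(x')}+\nm{x-x'}\,\nm{a\Psi(x)}\big).\label{eq:psi2}
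\end{gather}
By \eqref{eq:psi1}, the direction $\psi=\Psi/\nm\Psi$ is defined on $\cX\setminus X$. Its range is small.

\begin{lemma}\label{lem:net}
There is a constant $C_0$ such that, for $0<\eta\le1/(C_0N)$, the set $\psi(\cX\setminus X)$ has an $\eta$-net of at most $\eta^{-4m}$ unit vectors.
\end{lemma}

\begin{proof}
The argument is given in Appendix~\ref{app:net}.
\end{proof}

Computing all of $\Psi(x)$ would still cost about $N^2$ operations. Lemma~\ref{lem:net} lets us compute only $O(m)$ linear combinations of its entries.

\begin{theorem}\label{thm:se}
Let $k$ be the squared-exponential kernel. Under Assumptions~\ref{as:1} to~\ref{as:3}, there is a routine of time $O(N+\log(1/\eps))$ and size $(CN/\eps)^{O(m)}$ that computes an $\eps$-tight pair.
\end{theorem}

\begin{proof}
Put $p=32m+8$, $\eta=\eps^2/(C_1N^5)$ and $\tau=\eta^{1/4}/(2\sqrt{2pd})$. Take $C_1$ large enough that Lemma~\ref{lem:net} applies, $7\eta<1/2$ and $\eta\le\tau/2$.

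For each pair of points of the net, choose an $\eta$-net of at most $7/\eta$ points in the unit sphere of their span. This produces at most $7\eta^{-8m-1}$ unit vectors $w$. Let $\Pi_0$ be a $p\times d$ matrix of independent standard Gaussian entries. For each $w$, the event $\nm{\Pi_0w}\le\eta^{1/4}$ has probability at most $\eta^{p/4}=\eta^{8m+2}$. By Markov's inequality, the squared Frobenius norm of $\Pi_0$ exceeds $2pd$ with probability at most $1/2$. Fix an outcome that avoids all these events, and let $\Pi=\Pi_0/\sqrt{2pd}$.

Then $\nm\Pi\le1$, and $\nm{\Pi w}\ge(2\tau-\eta)\nm w\ge\tau\nm w$ for all $w$ in the span of any two net points. Let $\psi=\psi(x)$ and $\psi'=\psi(x')$. Replacing them by their nearest net points gives, for $t,t'\ge0$,
\begin{equation}\label{eq:embed}
\nm{\Pi\psi}\ge\tau/2,\qquad\tau\nm{t\psi-t'\psi'}\le\nm{\Pi(t\psi-t'\psi')}+2\eta(t+t').
\end{equation}
On $\cX\setminus X$, define
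\[
\omega(x)=\frac{\nm{\Pi\Psi(x)}}{\sqrt d},\qquad u(x)=\Big(\frac xR,\ \frac{\Pi\Psi(x)}{\nm{\Pi\Psi(x)}}\Big)\in[-1,1]^{m+p}.
\]
We have $0<\omega\le\nm\Psi_\infty\le W$. Suppose that $\nm{u(x)-u(x')}_\infty\le\eta$. Apply \eqref{eq:embed} with $t=1/\nm{\Pi\psi}$ and $t'=1/\nm{\Pi\psi'}$, which are at most $2/\tau$. It yields $\nm{t\psi-t'\psi'}\le C\eta/\tau^2$. Now use \eqref{eq:psi2} with $a=1/\nm{\Pi\Psi(x)}$ and $a'=1/\nm{\Pi\Psi(x')}$, for which $a\Psi(x)=t\psi$ and $a'\Psi(x')=t'\psi'$. We obtain
\[
\Big|\frac{e^\pm(x)}{\omega(x)}-\frac{e^\pm(x')}{\omega(x')}\Big|\le CN\sqrt d\,\frac\eta{\tau^2}\le CN^{5/2}\sqrt\eta\le\frac\eps4
\]
once $C_1$ is large. So Lemma~\ref{lem:table} applies with $h=\eta$ and $L\le(4/\eta)^{m+p}$.

Each of the $p$ entries of $\Pi\Psi$ is a fixed member of $U$. Hence $u(x)$ and $\omega(x)$ cost $O(N)$ operations, as does the test for $x\in X$, where stored values are returned. The look-up costs $O(\log(N/\eps))$.
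\end{proof}

\subsection{Lower bounds}

The gap between $\log N$ and $N$ in the two theorems comes from the kernels themselves.

\begin{theorem}\label{thm:lower}
Allow any fixed finite list of definable operations, and fix $\gamma\ge1$. Call a routine admissible if the sum $\hat W$ of its outputs satisfies $W\le\hat W\le\gamma W$ on $\cX$.
\begin{enumerate}
\item[(a)] For every kernel and every set of $N$ sites, there are $y$, $\bar\delta>0$ and $\Gamma$ for which every admissible routine has size at least $N$ and time at least $\log_2N$.
\item[(b)] Let $k$ be the squared-exponential kernel, let $m\ge2$, and let $\cX$ have an interior point. For every $N$, there are $X$, $y$, $\bar\delta>0$ and $\Gamma$ for which every admissible routine has time at least $c_mN$, where $c_m>0$ depends only on $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts are proved in Appendix~\ref{app:lower}.
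\end{proof}

The routines of Theorems~\ref{thm:matern} and~\ref{thm:se} use only definable operations and are admissible with $\gamma=1+\eps$. For fixed $\eps$, the optimal worst-case time is thus of order $\log N$ for Mat\'ern kernels, and of order $N$ for the squared-exponential kernel with $m\ge2$.

\section{Discussion}

\subsection{Comparing explicit and optimization-based bounds}

\textit{Tightness:} No valid envelope is narrower than that of \citet{scharnhorst}. Our bounds match it within $1+\eps$, including where it is much narrower than the noise level. What they remove is the online optimization.

\textit{Offline work:} Each table entry requires the two convex programs \eqref{eq:exact} at one point. Any point with the right key will do, so an entry can be filled when it is first needed. For Mat\'ern kernels, filling the table then takes $O(N\eps^{-m-\theta})$ programs in total, however many queries are made. The basis in Lemma~\ref{lem:key} may be replaced by one with coefficients in $[-2,2]$, which affects only the constants. Such a basis is found with $O(d^2\log d)$ linear optimizations over $Z'$ \citep{awerbuch}. This is considerably more offline work than \eqref{eq:old} needs, and we do not claim that it is optimal.

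\textit{Limitations:} Costs are counted in exact real arithmetic, and the bounds need not be continuous in $x$. The constants grow quickly with $m$, $\nu$ and $1/\theta$. The exponent of the size in Theorem~\ref{thm:se} is large, so that theorem determines the online cost without yet giving a practical method.

\subsection{On the connections with earlier techniques}

Replacing online optimization by a look-up is the principle of explicit predictive control and of approximate multiparametric programming \citep{bemporad}. Normalizing a convex body before discretizing directions is standard in the approximation of widths \citep{agarwal}. The expansions in Lemma~\ref{lem:multipole} are those of fast multipole methods \citep{greengard}, and Lemma~\ref{lem:cells} is a variant of the decompositions behind approximate Voronoi diagrams \citep{arya,harpeled}.

The closest relatives of Theorem~\ref{thm:matern} are the algorithms of \citet{fk} and \citet{fil}. They use linear memory and logarithmic query time on arbitrary point sets, for spaces of continuously differentiable functions and for Sobolev spaces whose integrability exponent exceeds the dimension. They produce a function whose norm is minimal up to a constant factor, with only $O(N\log N)$ offline work. Our task differs because $\Gamma$ and $\bar\delta$ must be kept exactly: inflating them by a constant can inflate $W$ by an arbitrary factor.

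Theorem~\ref{thm:se} uses random projection of a low-dimensional set, in the spirit of \citet{baraniuk}, and the decomposition of $F-F(x)$ known from Gleason's problem. Theorem~\ref{thm:lower}(b) combines the flat limit of smooth kernels \citep{driscoll} with the parameter counting that Motzkin and Belaga used for polynomial evaluation \citep[Ch.~5]{burgisser}.

\section{An example}

Two samples suffice to separate \eqref{eq:new} from the closed forms. Let $m=1$, take either kernel family, and fix $b,\lambda>0$. Let $X=\{0,t\}$, $y=(b,-b)$, $\bar\delta=(b,b)$ and $\Gamma=1$. These data are consistent with $f=0$. Every $g\in\cF$ has $g(t)\le0\le g(0)$, so
\[
0\le g(0)\le\rk{k_0-k_t}=\sqrt{2-2\kappa(t)},\qquad\text{while}\qquad s_\lambda(0)=\frac{b(1-\kappa(t))}{1-\kappa(t)+2\lambda}.
\]
As $t\to0$, the error $E_{s_\lambda}(0)$ tends to zero, and so does the bound \eqref{eq:new}. The second term of \eqref{eq:old} equals $b$ for all $t$. The bound of \citet{reed} contains the term $b\nm{(K+2\lambda I)^{-1}K_{X0}}_1$, which tends to $b/(1+\lambda)$. Both are therefore larger than \eqref{eq:new} by an unbounded factor.

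\section{Final remarks}

The optimal deterministic envelope under bounded noise has explicit approximations within any factor $1+\eps$. For Mat\'ern and squared-exponential kernels, these are asymptotically cheaper to evaluate than the conservative closed forms, uniformly over datasets. Three questions remain open. Can the offline stage be made nearly linear in $N$? Can the squared-exponential kernel be handled with nearly linear memory? What is the smallest possible dependence of the memory on $\eps$ at these query times?

\appendix

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Call a dyadic subcube $Q$ of $Q_0$, of diameter $\ell$, \emph{active} if there are sites $z,z'$ with
\[
\dist(z,Q)\le A\ell,\qquad\ell/A\le\nm{z-z'}\le A^3\ell .
\]

\textit{Counting.} Order the sites so that each is a farthest one from its predecessors. Put $r_1=\infty$ and $r_j=\dist(x_j,\{x_1,\dots,x_{j-1}\})$. For any $t>0$, every site is within $t$ of some $x_j$ with $r_j>t$. Apply this to $z$ and $z'$ with $t=\nm{z-z'}/3$. We obtain two distinct sites, and the later one, $x_j$, satisfies $t<r_j\le5t$ and $\nm{x_j-z}\le4t$. Hence
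\[
r_j/(2A^3)\le\ell\le3Ar_j,\qquad\dist(x_j,Q)\le2A^3\ell .
\]
For each $j\ge2$, only $O(A^{3m}\log A)$ dyadic cubes satisfy these conditions. So there are $O(NA^{3m+1})$ active cubes.

\textit{Cells.} Let $\mathcal Q$ consist of $Q_0$, the active cubes and their dyadic children. Close it under taking smallest common dyadic ancestors, which at most doubles its cardinality. Under inclusion, $\mathcal Q$ is a tree with at most $2^m$ children per node. The cell of $Q\in\mathcal Q$ is the set of $x\in\cX$ for which $Q$ is the smallest member containing $x$.

A tree of bounded degree has an edge that splits its nodes in bounded proportion. Testing whether $x$ lies in the smaller cube of that edge tells us which part contains the cell of $x$. Recursion gives size $O(|\mathcal Q|)$ and time $O(\log(2|\mathcal Q|))$.

\textit{Separation.} Let $x$ lie in the cell of $Q$, and let $\ell$ be the diameter of $Q$. No dyadic cube $Q'$ with $x\in Q'\subseteq Q$ is active, since one of its children would then be a smaller member containing $x$.

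If no site is within $A\ell$ of $Q$, let $c$ be the midpoint of $Q$ and $\Xout=X$. Then \eqref{eq:sep} holds. Otherwise let $c$ be such a site, and let $\Xin$ consist of the sites with $\nm{z-c}<\ell/A$. Since $Q$ is not active, every other site satisfies $\nm{z-c}>A^3\ell\ge A(A+1)\ell\ge A\nm{x-c}$. For $z\in\Xin\setminus\{c\}$, put $r=\nm{z-c}$, and take the dyadic cube $Q'$ with $x\in Q'\subseteq Q$ whose diameter $\ell'$ lies in $(Ar/2,Ar]$. Then $\ell'/A\le r\le A^3\ell'$. Since $Q'$ is not active, $\nm{x-c}\ge\dist(c,Q')>A\ell'\ge Ar$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We first approximate members of $\cH$ by polynomials, with an error that is small relative to $P$. Let $x\in\cX\setminus X$ and $w_n=(x-x_n)/\nm{x-x_n}$. The function $z\mapsto k(z,x)\prod_nw_n^\top(z-x_n)$ lies in $\cH_0$. By translation invariance, its norm is the Fock norm of $\prod_n(w_n^\top z+\nm{x-x_n})$. Multiplication by a unit linear form has norm at most $\sqrt N$ on polynomials of degree less than $N$. So this Fock norm is at most $(\sqrt N+2R)^N\le(3R\sqrt N)^N$, and evaluation at $x$ gives
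\begin{equation}\label{eq:plow}
\prod_n\nm{x-x_n}\le(9R^2N)^{N/2}P(x).
\end{equation}

For a smooth $g$ and nodes $z_1,\dots,z_J$, with repetitions allowed, the Kergin interpolant $\tilde g$ is a polynomial of degree less than $J$ that satisfies
\[
|g(x)-\tilde g(x)|\le\frac1{J!}\sup_z\nm{D^Jg(z)}\prod_{i=1}^J\nm{x-z_i}
\]
\citep{micchelli}. Here $\nm{D^Jg(z)}$ is the norm of the $J$-linear form. For unit vectors $v_1,\dots,v_J$, the functional $g\mapsto D^Jg(z)[v_1,\dots,v_J]$ on $\cH$ has squared norm $\mathbb E\prod_i(v_i^\top\zeta)^2$, where $\zeta$ is a standard Gaussian vector. By H\"older's inequality, this is at most $(2J-1)!!\le2^JJ!$.

Take as nodes the sites and $J-N$ copies of the origin, with $J\ge(8eR^2)^2N$. Using $J!\ge(J/e)^J$ and \eqref{eq:plow}, we get
\[
|g(x)-\tilde g(x)|\le\Big(\frac{2eR^2}J\Big)^{J/2}(9R^2N)^{N/2}\rk gP(x)\le2^{-J}\rk gP(x).
\]
The last step holds because $2eR^2/J\le J^{-1/2}/4$ and $(9R^2N)^{N/2}\le J^{J/4}$.

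Apply this with $J=\lceil1/\eta\rceil$ to the entries of $\Psi$, which have norm at most $\rho$. By \eqref{eq:psi1}, the resulting polynomial map $\tilde\Psi$ satisfies
\[
\nm{\Psi-\tilde\Psi}\le2^{-J}CN\sqrt d\,\nm\Psi\le\tfrac\eta8\nm\Psi
\]
if $C_0$ is large. Thus $\tilde\psi=\tilde\Psi/\nm{\tilde\Psi}$ is within $\eta/4$ of $\psi$ on $\cX\setminus X$.

Let $L=\lceil2\sqrt d/\eta\rceil$. Classify the points of $\cX\setminus X$ by the signs of the polynomials $\tilde\Psi_l$ and $\tilde\Psi_l^2-(i/L)^2\nm{\tilde\Psi}^2$, for $1\le l\le d$ and $1\le i\le L$. Within a class, each entry of $\tilde\psi$ varies by at most $1/L$. So $\tilde\psi$ varies by at most $\eta/2$, and $\psi$ by at most $\eta$. Now $n$ polynomials of degree at most $2J$ on $\R^m$ realize at most $(CnJ)^m$ sign patterns, zeros included \citep{pollack}. With $n=d(L+1)$, this is at most $(Cd^{3/2}\eta^{-2})^m\le\eta^{-4m}$ for large $C_0$. One value of $\psi$ from each class forms the net. \hfill$\square$

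\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Apart from the values of the constants and the names of the registers, there are only finitely many routines of a given size. The output of each is a definable partial function of its constants and its input. A routine of time $T$ can be unfolded into a binary tree of size less than $2^T$ with the same outputs on $\cX$.

\medskip
\textit{Part (a).} Let $y=0$. For any $\bar\delta>0$ and sufficiently large $\Gamma$, we have $W(x_n)=2\bar\delta_n$. Let $Y\subseteq\R^N$ be the set of vectors $(\log\hat W(x_n))_n$ produced by routines of size less than $N$. It is definable and has dimension less than $N$ by (D1).

If the size claim failed, every point of $\R^N$ would be within $\log\gamma$ of $Y$ in the maximum norm. For small $h$, the set $hY\cap[-1,1]^N$ would then meet at least a constant times $h^{-N}$ $h$-cubes. This contradicts (D2). The time claim follows by unfolding.

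\medskip
\textit{Part (b).} We may assume that $N$ is large and that the origin is interior to $\cX$. Let $q\ge2$ be the largest integer with $n:=\binom{q+m}m-1\le N$, so that $N\le(m+1)(n+1)$. Suppose that every dataset with $N$ sites has an admissible routine of time at most $T$. We show that $T\ge n-1$.

\textit{A family of hypersurfaces.} Consider the $n$-dimensional affine space of polynomials of degree $q$ in which $(z^{(1)})^q$ has coefficient $-1$. Let $\mathcal P$ be a small open ball in it around $z^{(2)}-(z^{(1)})^q$, and let $\mathbb B$ be the open unit ball of $\R^m$. The reducible members of the affine space form a closed set. We may therefore assume that every $p\in\mathcal P$ is irreducible, has $\partial_2p\ge\frac12$ on $\mathbb B$, and has a nonempty zero set $Z_p$ in $\mathbb B$.

Coprime polynomials have a common zero set of dimension at most $m-2$. Hence a polynomial of degree at most $q$ that vanishes on a nonempty relatively open set $O\subseteq Z_p$ is a multiple of $p$. Call an $n$-tuple of points \emph{determining} if the evaluations at its points are linearly independent on polynomials of degree at most $q$. This is an open condition, and every such $O^n$ contains a determining tuple. A determining tuple lies in $Z_p^n$ for at most one $p\in\mathcal P$.

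\textit{The datasets.} Fix $p\in\mathcal P$ and a determining tuple $(w_1,\dots,w_n)\in Z_p^n$. For small $t>0$, take the sites $tw_i$ with noise bounds $t^{q+1}$, and let $y=0$ and $\Gamma=1$. Add $N-n$ other sites with noise bound $1$; these impose no constraint. We claim that, with $C_p$ independent of $t$,
\begin{equation}\label{eq:flat}
t^q|p(z)|/C_p\le W(tz)\le C_pt^q\big(|p(z)|+t\big)\qquad(z\in\mathbb B).
\end{equation}
The lower bound holds because $t^qp(\cdot/t)\kappa$ vanishes at the points $tw_i$ and has bounded norm for $t\le1$.

For the upper bound, let $g\in\cF$, and let $g_q$ be the Taylor polynomial of degree $q$ of $z\mapsto g(tz)$ at the origin. The derivatives of $g$ of order at most $q+1$ are bounded uniformly in $g$. So the Taylor error on $\mathbb B$ is at most $C_pt^{q+1}$, and the coefficient $-a$ of $(z^{(1)})^q$ in $g_q$ satisfies $|a|\le C_pt^q$. In $g_q-ap$ this coefficient vanishes, and the values at the $w_i$ are at most $C_pt^{q+1}$ in absolute value. These $n+1$ linear functionals determine a polynomial of degree at most $q$. After enlarging $C_p$, we get $|g_q-ap|\le C_pt^{q+1}$ on $\mathbb B$, and \eqref{eq:flat} follows.

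Take an admissible routine of time at most $T$ for these data, and let $S_t=\{z\in\mathbb B:\hat W(tz)\le t^{q+1/2}\}$. For small $t$, \eqref{eq:flat} gives
\begin{equation}\label{eq:thin}
Z_p\subseteq S_t\subseteq\{z\in\mathbb B:|p(z)|\le C_p\sqrt t\}.
\end{equation}

\textit{Counting parameters.} Split $S_t$ into at most $2^T$ nonempty pieces according to the execution path. A piece is specified by $t$, by at most $T$ constants, and by one of finitely many sequences of instructions and branch outcomes. All pieces, for all $p$ and $t$, therefore belong to one definable family whose parameter set has dimension at most $T+1$. Let $\Omega$ be the closure of the set of $n$-tuples whose points all lie on the boundary of a single member of this family. By (D1),
\begin{equation}\label{eq:dim}
\dim\Omega\le T+1+n(m-1).
\end{equation}

Fix $p$ again. For $z\in Z_p$ and small $t$, \eqref{eq:thin} shows that $z$ lies in a piece, while its translate by $t^{1/4}$ in the second coordinate lies in none. So $z$ is within $t^{1/4}$ of the boundary of a piece. Pass to a sequence $t\to0$ along which the number of pieces is constant and their boundaries converge in the Hausdorff metric. The finitely many limits are closed and cover $Z_p$. One of them thus contains a nonempty relatively open set $O\subseteq Z_p$, and then $O^n\subseteq\Omega$.

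Consider the definable set of pairs $(p,w)$ with $p\in\mathcal P$ and $w\in\Omega\cap Z_p^n$ determining. By the previous paragraph, its fiber over every $p$ has dimension $n(m-1)$, so its dimension is $nm$. The map $(p,w)\mapsto w$ is injective on it. Hence $\dim\Omega\ge nm$, and \eqref{eq:dim} gives $T\ge n-1$. \hfill$\square$

\end{document}
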